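# The turnpike property without smoothness: frequencies of variational problems with vector-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that a smooth autonomous integrand $f$ has the turnpike property if all its good functions have the same limit set $H(f)$ (Property B). We determine how far this extends to his class of continuous integrands, convex and superlinear in the velocity. Under Property B the normalized optimal value is asymptotically almost periodic in the horizon, and its frequencies generate a group $\Gamma(f)\subset\mathbb R$. If $\Gamma(f)=\{0\}$, the turnpike property holds. Otherwise it fails for $f+W$, where $W$ is a suitable smooth potential supported off $H(f)$ which leaves the good functions unchanged. If $\Gamma(f)$ is not finitely generated, it fails for $f$ itself. When the motion on $H(f)$ is given by a continuous vector field, this motion forces the turnpike property exactly when it has no nonconstant Lipschitz eigenfunction. We also find all groups $\Gamma(f)$ that occur in $\mathbb R^n$. For $n\ge3$ they are the groups of rank less than $n$ and those isomorphic to $\mathbb Z^n$.

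## 1. Introduction

We consider, for large $T$, the problem
$$
I^f(0,T,v)=\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=x,\quad v(T)=y, \tag{P}
$$
over absolutely continuous (a.c.) functions $v:[0,T]\to\mathbb R^n$. Its value is denoted by $U^f(T,x,y)$.

Following [12], $f$ has the *turnpike property* if there is a compact set $H\subset\mathbb R^n$ such that, given $\varepsilon>0$ and a bounded set of end points, one can find $L_1>L_2>0$ for which every optimal solution with $T\ge 2L_1$ satisfies
$$
\operatorname{dist}\big(H,\,v([\tau,\tau+L_2])\big)\le\varepsilon,\qquad \tau\in[L_1,T-L_1]. \tag{1.1}
$$
Here dist is the Hausdorff metric.

Let $\mathfrak A$ be the class of continuous $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfying the following conditions from [12].

* **(A1)** $f(x,\cdot)$ is convex for every $x$.
* **(A2)** $f(x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$, where $a>0$ and $\psi\ge0$ increases to $\infty$.
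* **(A3)** For all $M,\varepsilon>0$ there are $R,\delta>0$ such that $|f(x_1,u_1)-f(x_2,u_2)|\le\varepsilon\max_i f(x_i,u_i)$ whenever $|x_i|\le M$, $|u_i|\ge R$ and $|x_1-x_2|,|u_1-u_2|\le\delta$.

We allow $a$ and $\psi$ to depend on $f$.

Let $\mu(f)$ be the infimum of $\liminf_{T\to\infty}T^{-1}I^f(0,T,v)$ over a.c. functions $v$ on $[0,\infty)$. Such a function is *good* if $I^f(0,T,v)-T\mu(f)$ is bounded. Write $\Omega(v)$ for the set of limit points of $v(t)$ as $t\to+\infty$. The integrand has *Property B* if $\Omega(v)$ is the same set $H(f)$ for all good $v$.

Property B is necessary for the turnpike property (Lemma 2.5). For $f\in\mathfrak A$ it implies (1.1) outside a set of times of bounded measure [11]. The main theorem of [12] confines these exceptional times to the two ends of the interval, provided $f$ is smooth and satisfies a Legendre condition and growth conditions. We show exactly what can replace these hypotheses.

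Suppose that $f\in\mathfrak A$ has Property B. By Lemma 4.1, each function $T\mapsto U^f(T,x,y)-T\mu(f)$ is the sum of a function tending to zero and an almost periodic function, with Fourier series $\sum_\lambda c_\lambda(x,y)e^{2\pi i\lambda T}$. The *frequency group* $\Gamma(f)$ is the subgroup of $\mathbb R$ generated by those $\lambda$ for which $c_\lambda\not\equiv0$.

**Theorem 1.1.** *Let $f\in\mathfrak A$ have Property B.*

*(a) If $\Gamma(f)=\{0\}$, then $f$ has the turnpike property.*

*(b) If $\Gamma(f)\ne\{0\}$, then every neighborhood of $H(f)$ contains a closed ball, disjoint from $H(f)$, which supports a function $W\in C^\infty(\mathbb R^n)$ with the following property. The integrand $f(x,u)+W(x)$ has the same good functions as $f$ and does not have the turnpike property.*

*(c) If $f$ has the turnpike property, then $\Gamma(f)$ has a finite $\mathbb Z$-basis $\omega=(\omega_1,\dots,\omega_r)$, $0\le r\le n$. Moreover there is a convex, positively homogeneous function $\gamma$ on $\mathbb R^r$, positive off the origin, such that for $x\in H(f)$*
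$$
U^f(T,x,x)=T\mu(f)+\min_{k\in\mathbb Z^r}\gamma(T\omega+k)+o(1),\qquad T\to\infty. \tag{1.2}
$$

*(d) If $\tilde f\in\mathfrak A$ has Property B, $H(\tilde f)=H(f)$, and $\tilde f(x,u)=f(x,u)$ for all $u$ and all $x$ near $H(f)$, then $\Gamma(\tilde f)=\Gamma(f)$.*

Thus, under Property B, the condition $\Gamma(f)=\{0\}$ is the weakest hypothesis on $f$ near its turnpike that guarantees the turnpike property. When $\Gamma(f)$ is not finitely generated, none of the modifications in (d) has the turnpike property.

Next we ask when the dynamics on $H(f)$ suffices by itself. A *motion* of $f$ is a function $v:\mathbb R\to\mathbb R^n$ which is a locally uniform limit of translates $w(t_j+\cdot)$, $t_j\to\infty$, of a good function $w$. Put $\mathbb T=\mathbb R/\mathbb Z$. A *clock of frequency $\lambda$* is a continuous map $\chi:H(f)\to\mathbb T$ such that
$$
\chi(v(t))=\chi(v(0))+\lambda t
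$$
for every motion $v$. In other words, $e^{2\pi i\chi}$ is an eigenfunction. Let $\Lambda(f)$ be the group of frequencies of Lipschitz clocks.

Let $H\subset\mathbb R^n$ be compact and $V:H\to\mathbb R^n$ continuous. An *orbit* is a solution $v:\mathbb R\to H$ of $v'=V(v)$. We call $(H,V)$ a *minimal system* if orbits exist and all of them satisfy $\Omega(v)=H$. Clocks and the group $\Lambda(H,V)$ are defined with orbits in place of motions.

**Theorem 1.2.** *(a) If $f\in\mathfrak A$ has Property B, then $\Gamma(f)\subset\Lambda(f)$. In particular, $\Lambda(f)=\{0\}$ implies the turnpike property.*

*(b) Let $(H,V)$ be a minimal system. There are integrands in $\mathfrak A$ with Property B whose motions are precisely its orbits. All of them have the turnpike property if and only if $\Lambda(H,V)=\{0\}$.*

For instance, Property B implies the turnpike property, with no smoothness, whenever every continuous map $H(f)\to\mathbb T$ lifts to $\mathbb R$. Our last theorem lists all possible obstructions. The rank of a group $\Gamma\subset\mathbb R$ is the dimension of its span over $\mathbb Q$.

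**Theorem 1.3.** *A subgroup $\Gamma\subset\mathbb R$ is the frequency group of some $f\in\mathfrak A$ with Property B in dimension $n$ if and only if*

* *$\Gamma=\{0\}$, when $n=1$;*
* *$\Gamma$ is trivial or infinite cyclic, when $n=2$;*
* *$\operatorname{rank}\Gamma\le n-1$ or $\Gamma\cong\mathbb Z^n$, when $n\ge3$.*

Section 7 shows that a cyclic frequency group is compatible both with the turnpike property and with its failure. It also shows that the failure can persist under all small Lipschitz perturbations within $\mathfrak A$, in contrast with the generic results of [12]. Finally, "Lipschitz" cannot be replaced by "Hölder" in Theorem 1.2(b).

We now describe the closest earlier work. Lemma 4.4 of [12] says in effect that $\Gamma(f)=\{0\}$ for the smooth integrands treated there, and Theorem 1.1(a) is essentially the remainder of Zaslavski's argument. Convergence of normalized values is also a question about Hamilton–Jacobi equations. Sufficient conditions were given by Fathi [7], Barles and Souganidis [3], Davini and Siconolfi [5], and Barles, Ishii and Mitake [2]. Travelling waves show that convergence can fail without strict convexity of the Hamiltonian [3]. Almost periodicity of precompact orbits of nonexpansive semigroups is classical [4].

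Theorem 1.2(a) has a counterpart in topological dynamics. Using the barrier functions of Fathi and Pageault [8], Akin and Wiseman [1] proved that a strong chain transitive map is either strong chain mixing or has a nontrivial Lipschitz isometric factor. To our knowledge, Theorem 1.1(b), (c), the converse in Theorem 1.2(b), and Theorem 1.3 are new.

## 2. Auxiliary results

The following facts come from [11]. See [12, Section 1 and Propositions 2.2, 2.6, 2.13].

**Proposition 2.1.** *Let $f\in\mathfrak A$ and $\mu=\mu(f)$.*

*(i) There is a continuous function $\pi$ on $\mathbb R^n$ such that*
$$\theta_T(x,y)=U^f(T,x,y)-T\mu-\pi(x)+\pi(y)$$
*is nonnegative and continuous in $(T,x,y)$, $T>0$.*

*(ii) Good functions exist and are bounded. If $v$ is not good, then $I^f(0,T,v)-T\mu\to+\infty$.*

*(iii) For each $M$, the functions $v$ on intervals $[0,T]$, $T\ge1$, with $|v(0)|,|v(T)|\le M$ and $I^f(0,T,v)\le U^f(T,v(0),v(T))+M$ are uniformly bounded.*

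*(iv) On a fixed compact interval, a sequence of a.c. functions with $I^f\le M$ has a subsequence converging uniformly to an a.c. function with $I^f\le M$. In particular, (P) has a solution.*

We also use two classical theorems.

**Proposition 2.2** (Fréchet [9]). *If the forward translates of a bounded continuous function on a half-line are relatively compact in the uniform norm, then the function is uniquely the sum of a Bohr almost periodic function and a function tending to zero.*

**Proposition 2.3** (Eilenberg [6]). *A continuous function without zeros on a compact set $H\subset\mathbb C$ has the form $e^{h(z)}\prod_{l=1}^m(z-a_l)^{k_l}$, with $h$ continuous, $a_l\notin H$ and $k_l\in\mathbb Z$.*

An *arc* is an a.c. function on a compact interval, and a *loop* is an arc with equal end points. The *excess* of an arc on $[s,t]$ is
$$
\sigma(v)=I^f(s,t,v)-(t-s)\mu-\pi(v(s))+\pi(v(t))\ge0 .
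$$
It is additive under concatenation, and for loops it does not involve $\pi$. A function on $[0,\infty)$ is good exactly when it is bounded and has finite total excess.

For $x,y$ in a bounded set, the segment from $x$ to $y$, traversed at unit speed, satisfies
$$
\sigma\le C|x-y|. \tag{2.1}
$$
Indeed, this segment and its reverse have nonnegative excesses, and $\pi$ cancels from their sum. Segments are always traversed at unit speed below.

By Proposition 2.1(iv), a uniformly bounded sequence with bounded excess has a locally uniformly convergent subsequence, and the excess is lower semicontinuous along it. We use this without further comment. A *minimizer* is a bounded function on $\mathbb R$ whose restrictions to compact intervals are all optimal.

**Lemma 2.4.** *Let $f\in\mathfrak A$ have Property B and put $H=H(f)$.*

*(i) A bounded function on $\mathbb R$ with finite total excess accumulates at every point of $H$, both as $t\to+\infty$ and as $t\to-\infty$.*

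*(ii) The motions are exactly the bounded functions on $\mathbb R$ with zero excess. They take values in $H$, pass through every point of $H$, and form a compact set for locally uniform convergence.*

*(iii) For each $\varepsilon>0$ there is $\delta>0$ such that every arc with end points in $H$ and excess at most $\delta$ stays within $\varepsilon$ of $H$.*

*Proof.* (i) At $+\infty$ this is Property B. A subsequential limit $w$ of the translates $v(\cdot-j)$ has zero excess, so $\Omega(w)=H$. All values of $w$ are limit points of $v$ at $-\infty$.

(ii) Limits of translates of a good function have zero excess and take values in $H$, and such a limit passes through any prescribed point of $H$. Conversely, let $v$ be bounded with zero excess. By (i) there are $s_j\to-\infty$ and $t_j\to+\infty$ with $v(s_j)$ and $v(t_j)$ within $2^{-j}$ of a fixed point of $H$. Join the arcs $v|_{[s_j,t_j]}$ consecutively by segments. By (2.1) the result is good, and $v$ is a limit of its translates. Compactness follows from this characterization.

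(iii) Suppose not, and prolong the offending arcs in both directions by motions. They are uniformly bounded by Proposition 2.1(iii). Suitable translates have a limit which has zero excess and leaves $H$. This contradicts (ii). ∎

**Lemma 2.5.** *Let $f\in\mathfrak A$.*

*(i) If $f$ has the turnpike property with the set $H$, then $f$ has Property B, $H(f)=H$, and all minimizers take values in $H$.*

*(ii) If $f$ has Property B and every minimizer is a motion, then $f$ has the turnpike property.*

*Proof.* (i) By (1.1), the range of each minimizer has closure $H$. If $w$ is good, every point of $\Omega(w)$ lies on a limit of translates of $w$. This limit is a minimizer with range in $\Omega(w)$. Hence $\Omega(w)=H$.

(ii) Suppose that, for some $\varepsilon$ and some bounded set of end points, (1.1) fails with $H=H(f)$, $L_1=2j$, $L_2=j$ for every $j$. In the offending window, either the solution has a point farther than $\varepsilon$ from $H$, or it stays farther than $\varepsilon$ from some point of $H$. Translate the time of that point, or the start of the window, to $0$. A subsequential limit is a minimizer which either leaves $H$ or has $\Omega(v)\neq H$. It is therefore not a motion. ∎

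## 3. Structure of the proofs

We attach to each $x\in H(f)$ a phase $p(x)$ in the compact group $G$ dual to $\Gamma(f)$. Along motions the phase advances uniformly. Prescribing both end points and the horizon usually requires a correction $g\in G$ of the phase, and on long intervals this costs $\rho(g)$, which is positive for $g\ne0$.

A potential well near the turnpike offers a cheap place to wait, so optimal solutions use it to correct their phase. This gives Theorem 1.1(b). Under the turnpike property, on the other hand, every correction splits into arbitrarily small ones at no extra cost. This forces $G$ to be a torus and gives (1.2).

Estimate (2.1) turns the characters of $G$ into Lipschitz clocks. Conversely, Section 5 constructs an integrand that charges for every deviation from a Lipschitz clock. Theorem 1.3 then becomes a geometric question about Lipschitz clocks on subsets of $\mathbb R^n$.

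## 4. Proof of Theorem 1.1

Let $f\in\mathfrak A$ have Property B. Put $H=H(f)$ and fix $x_0\in H$.

Let $\mathbb B$ be the Bohr compactification of $\mathbb R$, with canonical homomorphism $\alpha:\mathbb R\to\mathbb B$. Its characters are written $\langle\lambda,\cdot\rangle\in\mathbb T$, where $\lambda\in\mathbb R$ and $\langle\lambda,\alpha(t)\rangle=\lambda t$. Almost periodic functions are the continuous functions on $\mathbb B$ composed with $\alpha$. Each set $\alpha([T,\infty))$ is dense. The distance to $0$ in $\mathbb T$ is denoted by $\|\cdot\|$.

**Lemma 4.1.** *The functions $\theta_T$, $T\ge2$, are uniformly bounded and equicontinuous on bounded sets. There is a continuous $\Phi:\mathbb B\times\mathbb R^n\times\mathbb R^n\to[0,\infty)$ such that $\theta_T(x,y)-\Phi(\alpha(T),x,y)\to0$ locally uniformly as $T\to\infty$. It satisfies*
$$
\begin{aligned}
\Phi(b+b',x,z)&\le\Phi(b,x,y)+\Phi(b',y,z),\\
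\Phi(b+\alpha(t),x,z)&\le\Phi(b,x,y)+\theta_t(y,z).
\end{aligned} \tag{4.1}
$$

*Proof.* For $T\ge3$, go from $x$ to $H$ in unit time, follow a motion, and go to $y$ in unit time. Together with continuity for $2\le T\le3$, this proves boundedness.

Given a closed ball $B$, choose a closed ball $B'\supset B$ containing all optimal solutions with end points in $B$ and duration at least $1$. For $x,y\in B$ and $t,T>0$ with $t+T\ge1$,
$$
\theta_{t+T}(x,y)=\min_{z\in B'}\,[\theta_t(x,z)+\theta_T(z,y)].
$$
Taking $t=1$ or $T=1$ gives equicontinuity. The same identity gives, for $t,t'\ge2$,
$$
\sup_{T\ge0}|\theta_{t+T}(x,y)-\theta_{t'+T}(x,y)|\le\max_{z\in B'}|\theta_t(x,z)-\theta_{t'}(x,z)|.
$$
By the Arzelà–Ascoli theorem, Proposition 2.2 applies to $T\mapsto\theta_T(x,y)$ and defines $\Phi(\cdot,x,y)$.

The number $\Phi(b,x,y)$ is the limit of $\theta_T(x,y)$ along any net with $T\to\infty$ and $\alpha(T)\to b$. Equicontinuity therefore gives joint continuity and locally uniform convergence. Finally, (4.1) follows from $\theta_{t+T}(x,z)\le\theta_t(x,y)+\theta_T(y,z)$. ∎

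**Lemma 4.2.** *The set $N=\{b:\Phi(b,x_0,x_0)=0\}$ is the annihilator of $\Gamma(f)$. Thus $G=\mathbb B/N$ has character group $\Gamma(f)$. Write $\alpha$ also for the induced map $\mathbb R\to G$. There are a map $p:H\to G$ and a continuous subadditive function $\rho:G\to[0,\infty)$, vanishing only at $0$, such that*
$$
\theta_T(x,y)\ge\rho\big(\alpha(T)+p(x)-p(y)\big),\qquad x,y\in H,\ T>0. \tag{4.2}
$$
*The difference between the two sides tends to zero uniformly as $T\to\infty$.*

*Proof.* For $x,y\in H$ put $Z(x,y)=\{b:\Phi(b,x,y)=0\}$. A motion through $x$ accumulates at $y$, so $\liminf_T\theta_T(x,y)=0$ and $Z(x,y)\neq\emptyset$. By (4.1), $Z(x,y)+Z(y,z)\subset Z(x,z)$. In particular, $N$ is a nonempty closed subsemigroup of a compact group, and hence a subgroup.

Now let $x,y\in\mathbb R^n$ and let $v_T$ solve (P). These solutions are uniformly bounded and have bounded excess. For large $T$, the middle third of $[0,T]$ thus contains an interval of length $\sqrt T$ with excess $O(T^{-1/2})$. After these intervals are centered at $0$, every subsequential limit is a motion, and motions are dense in $H$. Hence there are times $t=t(T)\in[T/3,2T/3]$ with $v_T(t)\to x_0$. For $\nu\in N$ we obtain
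$$
\begin{aligned}
\Phi(\alpha(T),x,y)&=\Phi(\alpha(t),x,x_0)+\Phi(\nu,x_0,x_0)+\Phi(\alpha(T-t),x_0,y)+o(1)\\
&\ge\Phi(\alpha(T)+\nu,x,y)+o(1).
\end{aligned}
$$
So $\Phi(b,x,y)\ge\Phi(b+\nu,x,y)$ for all $b$, and equality holds because $N$ is a group. Conversely, every period of $\Phi(\cdot,x_0,x_0)$ lies in $N$. Thus $N$ is the group of common periods of the functions $\Phi(\cdot,x,y)$. By uniqueness of Fourier series, it is the annihilator of $\Gamma(f)$.

Regard $\Phi$ as a function on $G\times\mathbb R^n\times\mathbb R^n$ and set $\rho(g)=\Phi(g,x_0,x_0)$. Since $Z(x_0,x)+Z(x,x_0)\subset N$, these two sets project to single points $p(x)$ and $-p(x)$ of $G$. Applying the first inequality in (4.1) in both directions gives
$$
\Phi(g,x,y)=\rho(g+p(x)-p(y)),\qquad x,y\in H.
$$
In particular $\Phi(0,x,x)=0$. The second inequality in (4.1) now gives (4.2), and Lemma 4.1 gives the last assertion. ∎

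The *lag* of an arc $v:[s,t]\to\mathbb R^n$ with end points in $H$ is $\alpha(t-s)+p(v(s))-p(v(t))$. Lags add under concatenation. By (4.2), an arc with lag $g$ has excess at least $\rho(g)$. In particular, arcs of motions have lag zero.

**Lemma 4.3.** *For each $\lambda\in\Gamma(f)$ there is a constant $C_\lambda$ such that*
$$
\|\langle\lambda,g\rangle\|\le C_\lambda\,\rho(g),\qquad g\in G. \tag{4.3}
$$
*Moreover $\Gamma(f)\subset\Lambda(f)$, and every subgroup of $\Lambda(f)$ either has rank less than $n$ or is isomorphic to $\mathbb Z^n$.*

*Proof.* Let $\lambda\ne0$, and let $c>0$ be the minimum of $\rho$ on the set where $\|\langle\lambda,\cdot\rangle\|\ge1/4$. Suppose $\eta=\|\langle\lambda,g\rangle\|>0$ and put $k=\lfloor1/(2\eta)\rfloor$. Then $k\eta\in[1/4,1/2]$, so
$$c\le\rho(kg)\le k\rho(g)\le\rho(g)/(2\eta).$$
This proves (4.3).

Put $\chi=\langle\lambda,p\rangle$. Since motions have lag zero, $\chi$ advances at rate $\lambda$ along them. For $x,y\in H$ and $d=|x-y|$, estimates (2.1), (4.2) and (4.3) give $\|\lambda d+\chi(x)-\chi(y)\|\le C_\lambda Cd$. So $\chi$ is a Lipschitz clock.

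Normalize clocks by $\chi(x_0)=0$. Since motions are dense, a normalized clock is determined by its frequency and depends additively on it. Clocks with $r$ rationally independent frequencies in $\Lambda(f)$ form a Lipschitz map $\Theta:H\to\mathbb T^r$. It is onto by Kronecker's theorem, so $r\le n$.

Suppose $r=n$ and let $\Lambda_0$ be the group generated by these frequencies. Let $\Lambda_1\subset\Lambda(f)$ be finitely generated and contain $\Lambda_0$ with index $k$. A basis of $\Lambda_1$ gives a surjection $\Theta_1:H\to\mathbb T^n$, and $\Theta=A\circ\Theta_1$ for a $k$-fold covering $A$ of $\mathbb T^n$. Hence $H$ splits into $k$ Borel sets, each mapped onto $\mathbb T^n$ by $\Theta$. Each has Lebesgue measure at least $(\operatorname{Lip}\Theta)^{-n}$. So $k$ is bounded, $\Lambda(f)/\Lambda_0$ is finite, and $\Lambda(f)\cong\mathbb Z^n$. The assertion for subgroups follows. ∎

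In particular, $\Gamma(f)$ is countable and $G$ is metrizable.

**Lemma 4.4.** *Suppose that $f$ has the turnpike property. If $v_j$ are optimal solutions with end points in $H$ and durations tending to infinity, then $\max_t d(v_j(t),H)\to0$.*

*Proof.* Let $g_j$ be the lag of $v_j$. By Lemma 4.2, $\varepsilon_j=\sigma(v_j)-\rho(g_j)\to0$. Prolong $v_j$ to $\mathbb R$ by motions. On any interval containing the original one, the lag and the excess are unchanged. By (4.2), $v_j$ is optimal up to $\varepsilon_j$ on every such interval, and hence on every compact interval.

The $v_j$ are uniformly bounded and have bounded excess. If the lemma failed, suitable translates would have a limit which is a minimizer and leaves $H$. This contradicts Lemma 2.5(i). ∎

*Proof of (a).* Here $G=\{0\}$, so $\theta_T(x_0,x_0)\to0$. A minimizer $v$ has finite total excess by Lemma 4.1. By Lemma 2.4(i), choose $s_j\to-\infty$ and $t_j\to\infty$ with $v(s_j),v(t_j)\to x_0$. The excess on $[s_j,t_j]$ equals $\theta_{t_j-s_j}(v(s_j),v(t_j))$, which tends to zero. So $v$ is a motion, and Lemma 2.5(ii) applies. ∎

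*Proof of (d).* Evaluating each integrand on a motion of the other gives $\mu(f)=\mu(\tilde f)$. By Lemma 2.4(iii), a loop at $x_0$ with small excess for either integrand stays where the two agree. It then has the same excess for both. Thus the two groups $N$ coincide, and so do their annihilators. ∎

*Proof of (b).* Put $\rho^*=\max\rho>0$.

*Step 1: the well.* Choose $q\notin H$ in the interior of the given neighborhood, and let $x_1$ be a nearest point of $H$. By (2.1), we may take $d=|q-x_1|$ so small that the round trip from $x_1$ to $q$ along segments has excess less than $\rho^*/4$. Choose $L>0$ such that $g=\alpha(2d+L)$ satisfies $\rho(g)>3\rho^*/4$. Set
$$\eta=\rho^*/(4L),\qquad A=f(q,0)-\mu.$$
Let $\ell$ be the round trip with a rest of length $L$ at $q$. Its lag is $g$, so $\rho^*/4+AL>3\rho^*/4$, and hence $A>\eta$.

Let $\xi$ be a subgradient of $f(q,\cdot)$ at $0$. By continuity and (A2), there is $R\in(0,d)$ such that
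$$
f(x,u)\ge f(q,0)-\eta/2+\xi\cdot u\qquad (|x-q|\le R,\ u\in\mathbb R^n). \tag{4.4}
$$

There is $c>0$ such that all loops at $q$ leaving $\bar B(q,R)$ have excess at least $c$. Otherwise, take such loops with summable excesses. By superlinearity their durations are bounded away from zero. Their concatenation is good by Proposition 2.1(ii) and accumulates at $q\notin H$, which is impossible.

For small $r\in(0,R)$ put $D=\bar B(q,r)$. Take a smooth function $W$ supported in $D$ with
$$-(A-\eta)=W(q)\le W\le0,$$
and set $\tilde f=f+W\in\mathfrak A$.

*Step 2: the good functions do not change.* Consider an arc $v$ with end points in $D$. Only finitely many components of $\{t:v(t)\notin D\}$ contain a time at which $v\notin\bar B(q,R)$. On each of them $W(v)=0$. Closing such a piece by two segments to $q$ shows that the integral of $\tilde f-\mu-\xi\cdot v'$ over it is at least $c-Cr$, with $C$ independent of $v$ and $r$. Fix $r$ so small that $c-Cr\ge0$ and $D$ lies in the given neighborhood.

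At all remaining times $v\in\bar B(q,R)$, and (4.4) gives $\tilde f-\mu-\xi\cdot v'\ge\eta/2$. Therefore
$$
\int(\tilde f(v,v')-\mu)\,dt\ge\frac\eta2\operatorname{mes}\{t:v(t)\in D\}-2r|\xi|.
$$
Now let $v$ be bounded and a.c. on $[0,\infty)$. Apply this estimate between the first and last visits to $D$ in $[0,T]$, and use $\sigma\ge0$ on the rest. We obtain
$$
I^{\tilde f}(0,T,v)-T\mu\ge\frac\eta2\operatorname{mes}\{t\le T:v(t)\in D\}-C_v. \tag{4.5}
$$

Apply (4.5) to an $\tilde f$-good function. It gives $\mu(\tilde f)\ge\mu$, with equality because $\tilde f\le f$. It then shows that the function spends a finite time in $D$, so it is $f$-good. Conversely, an $f$-good function eventually avoids $D$, so it is $\tilde f$-good. Thus the two integrands have the same good functions. By (d) they also have the same group $G$.

*Step 3: failure of the turnpike property.* Let $\tilde\rho$ be the function of Lemma 4.2 for $\tilde f$. The loop $\ell$ shows that
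$$\tilde\rho(g)\le\rho^*/4+\eta L=\rho^*/2.$$
Choose $T_j\to\infty$ with $\alpha(T_j)\to g$, and $\tilde f$-optimal loops $v_j$ at $x_1$ of duration $T_j$. Their $\tilde f$-excesses tend to $\tilde\rho(g)$. If $\tilde f$ had the turnpike property, Lemma 4.4 would show that $v_j$ avoids $D$ for large $j$. Its two excesses would then agree, and (4.2) would give $\rho(g)\le\rho^*/2$. This is a contradiction. ∎

*Proof of (c).* We may assume that $G\ne\{0\}$.

*Step 1: division.* We claim that for every $g\in G$ and integer $m\ge1$ there is a decomposition
$$
g=g_1+\dots+g_m,\qquad \rho(g_i)\le\rho(g)/m. \tag{4.6}
$$
Let $g\neq0$. Take optimal loops at $x_0$ with durations $T_j\to\infty$ such that $\alpha(T_j)\to g$. Cut each loop into $m$ arcs of equal excess. At each cut, insert a round trip along segments to a nearest point of $H$. By Lemma 4.4, the lengths of these segments tend to zero.

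We obtain $m$ arcs with end points in $H$. Each has excess at most $\rho(g)/m+o(1)$, and their lags add up to $\alpha(T_j+o(1))$. Passing to convergent subsequences of the lags proves (4.6).

*Step 2: $\Gamma(f)$ is finitely generated.* Let $|\lambda|_*$ be the least constant in (4.3). It is even and subadditive in $\lambda$. A nontrivial character takes the value $1/2$, so
$$
|\lambda|_*\ge\frac1{2\max\rho},\qquad\lambda\ne0. \tag{4.7}
$$
Fix an integer $k\ge1$. For large $m$, the terms in (4.6) satisfy $\|\langle\lambda,g_i\rangle\|\le1/(2k)$. Hence
$$
k\|\langle\lambda,g\rangle\|\le k\sum_i\|\langle\lambda,g_i\rangle\|=\sum_i\|\langle k\lambda,g_i\rangle\|\le|k\lambda|_*\,\rho(g).
$$
Together with subadditivity, this gives $|k\lambda|_*=k|\lambda|_*$.

Let $\lambda_1,\dots,\lambda_r$ be a maximal rationally independent family in $\Gamma(f)$. By Lemma 4.3, $r\le n$. If $\lambda=\sum q_i\lambda_i\in\Gamma(f)$ with $q_i\in\mathbb Q$, then clearing denominators gives $|\lambda|_*\le\sum|q_i||\lambda_i|_*$. By (4.7), the map $\lambda\mapsto(q_i)$ embeds $\Gamma(f)$ as a discrete subgroup of $\mathbb R^r$. Thus $\Gamma(f)\cong\mathbb Z^r$.

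*Step 3: the form of $\rho$.* A basis $\omega$ identifies $G$ with $\mathbb T^r$ and $\alpha(t)$ with $t\omega$. Regard $\rho$ as a periodic function on $\mathbb R^r$, equipped with the maximum norm. By (4.3), $d(s,\mathbb Z^r)\le C\rho(s)$. So the terms of (4.6) for $g=s\bmod\mathbb Z^r$ have representatives $s_i$ with $|s_i|\le C\rho(s)/m$.

Let $s$ lie in a ball about $0$ on which $|s|<1/2$ and $C\rho(s)<1/2$. Then $\sum s_i=s$. For $t\in[0,1]$ consider the nonempty polytope
$$
\Big\{a\in[0,1]^m:\ \sum a_is_i=ts,\ \ \sum a_i=tm\Big\}.
$$
A vertex has at most $r+1$ nonintegral coordinates. Let $s'$ be the sum of those $s_i$ for which $a_i=1$ at this vertex. Then $\rho(s')\le t\rho(s)$ and $|s'-ts|\le(r+1)/(2m)$. Letting $m\to\infty$ gives $\rho(ts)\le t\rho(s)$. The same bound for $1-t$ and subadditivity force equality.

Thus $\rho$ agrees near $0$ with a positively homogeneous function $\gamma$. This function is subadditive, hence convex, and it is positive off $0$.

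For arbitrary $s\in\mathbb R^r$, $k\in\mathbb Z^r$ and large $m$, we have $\rho(s)\le m\rho((s+k)/m)=\gamma(s+k)$. Conversely, for large $m$, (4.6) gives
$$\rho(s)\ge\sum\gamma(s_i)\ge\gamma\Big(\sum s_i\Big),\qquad \sum s_i\in s+\mathbb Z^r.$$
So $\rho(s)=\min_k\gamma(s+k)$, and (1.2) follows from Lemma 4.2. ∎

## 5. Proof of Theorem 1.2

Part (a) follows from Lemma 4.3 and Theorem 1.1(a). Part (b) rests on the following construction.

**Lemma 5.1.** *For each minimal system $(H,V)$ there is $f\in\mathfrak A$ with Property B whose motions are the orbits and for which $\Gamma(f)=\Lambda(H,V)$.*

*Proof.* By the Arzelà–Ascoli theorem, an orbit passes through each point of $H$. Extend $V$ to a continuous, compactly supported field on $\mathbb R^n$. Let $M\ge1$ bound $|V|$, and let $m$ be a continuous nondecreasing modulus of continuity of $V$. Put $d(x)=d(x,H)$ and $\beta(\ell)=\ell+m(\ell^2+3M\ell)$. Define
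$$
f(x,u)=|u-V(x)|+2|u-V(x)|^2+\beta\big(\sqrt{d(x)}\big)+d(x).
$$
Conditions (A1) and (A2) hold, with $\psi(t)=t$. So does (A3), because the difference to be estimated is $O(1+|u_1|)$ while $f$ grows quadratically in $u$.

The integrand is nonnegative and vanishes exactly when $x\in H$ and $u=V(x)$. Hence $\mu(f)=0$, and every limit of translates of a good function is an orbit. This gives Property B with $H(f)=H$.

Along an orbit $v$, the excess on $[s,t]$ is $\pi(v(t))-\pi(v(s))$. So $\pi\circ v$ is nondecreasing. It is constant because $v(s)\in\Omega(v)$ for every $s$. Thus every orbit is a motion, and $\Gamma(f)\subset\Lambda(H,V)$ by Lemma 4.3.

For the reverse inclusion, let $\chi$ be a Lipschitz clock of frequency $\lambda$. Extend $e^{2\pi i\chi}$ to a Lipschitz function $\zeta:\mathbb R^n\to\mathbb C$. Let $v$ be a loop at $x_0\in H$ on $[0,T]$, prolonged beyond $T$ by an orbit. Put $F(t)=e^{-2\pi i\lambda t}\zeta(v(t))$.

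Consider an interval $J$ of length $\ell$ on which $\min d(v)\le\ell^2$, and let $E=\int_J|v'-V(v)|\,dt$. Choose an orbit $z$ that is within $\ell^2$ of $v$ at some time in $J$. Then $|v-z|\le\ell^2+E+2M\ell$ on $J$. If $E>\ell$, this is at most $\ell^2+3ME$. If $E\le\ell$, then $|V(v)-V(z)|\le m(\ell^2+3M\ell)$, and integrating again gives $|v-z|\le E+\ell\beta(\ell)$. Since $e^{-2\pi i\lambda t}\zeta(z(t))$ is constant, in both cases
$$
\operatorname{osc}_JF\le C\big(E+\ell\beta(\ell)\big),\qquad C=6M\operatorname{Lip}\zeta. \tag{5.1}
$$

Fix $\varepsilon>0$. Set $t_0=0$ and $t_{k+1}=t_k+\ell_k$, where $\ell_k$ is the unique positive solution of
$$
\ell^2=\varepsilon+\min_{[t_k,t_k+\ell]}d(v).
$$
Since $\ell_k\ge\sqrt\varepsilon$, finitely many of these intervals cover $[0,T]$. The last one contains $T$ and so has length $\sqrt\varepsilon$. Throughout the $k$-th interval, $\ell_k\le\sqrt{\varepsilon+d(v(t))}$. Summing (5.1) gives
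$$
|F(T)-F(0)|\le C\int_0^{T+\sqrt\varepsilon}\Big(|v'-V(v)|+\beta\big(\sqrt{\varepsilon+d(v)}\big)\Big)dt.
$$
Let $\varepsilon\to0$ and minimize over $v$. We obtain $|e^{2\pi i\lambda T}-1|\le C\theta_T(x_0,x_0)$. So the character $\lambda$ vanishes on $N$, and $\lambda\in\Gamma(f)$ by Lemma 4.2. ∎

*Proof of (b).* Existence follows from Lemma 5.1. If $\Lambda(H,V)=\{0\}$, apply part (a). Otherwise apply Theorem 1.1(b) to the integrand of Lemma 5.1. The resulting integrand has the same good functions, hence the same motions, and lacks the turnpike property. ∎

## 6. Proof of Theorem 1.3

### Necessity

For $n\ge3$ this is Lemma 4.3. For $n=1$ the set $H(f)$ is a compact interval or a point. Every clock then has a bounded real lift, so its frequency is zero.

Let $n=2$ and suppose there is a clock $\chi$ of frequency $\lambda>0$. It suffices to find a motion with $v(s)=v(t)$ for some $s<t$, since then $\Lambda(f)\subset(t-s)^{-1}\mathbb Z$. Suppose instead that all motions are injective.

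Apply Proposition 2.3 to $e^{2\pi i\chi}$ and extend $h$ continuously to $\mathbb C$. This extends $\chi$ to $\mathbb C\setminus\{a_l\}$. On every Jordan polygon in this set, the degree of $\chi$ has absolute value at most $k=\sum|k_l|$.

By compactness of the set of motions, there is $\delta>0$ such that every motion satisfies
$$
|v(t)-v(s)|>\delta\quad\text{whenever}\quad 1/2\le\lambda|t-s|\le k+1. \tag{6.1}
$$
Approximate a motion $v$ on $[0,\infty)$ by a path $y$ along the edges of a fine square grid. Let $t_0<t_1<\cdots$, $t_i\to\infty$, be the times at which $y$ visits vertices. We may arrange that $|y-v|\le\delta/2$ and that a real lift of $\chi(y(t))$ differs from $\lambda t+\text{const}$ by less than $1/4$.

If $y(t_i)=y(t_j)$ with $i<j$, the degree of $\chi$ on this closed subpath differs from $\lambda(t_j-t_i)$ by less than $1/2$. By (6.1), the degree is either zero or greater than $k$. Some vertex is visited infinitely often, so the second case occurs. Choose such a subpath with $j-i$ least. All its proper closed subpaths have degree zero. Erasing loops therefore leaves a Jordan polygon of degree greater than $k$, a contradiction.

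### Sufficiency

By Lemma 5.1, we need a minimal system with $\Lambda(H,V)=\Gamma$. A rest point and a uniformly traversed circle give the trivial and cyclic groups. So let $n\ge3$ and $\Gamma\ne\{0\}$.

Choose a maximal rationally independent family $\omega_0,\dots,\omega_d$ in $\Gamma$. If $\Gamma\cong\mathbb Z^n$, choose a basis. After rescaling time and subtracting integers, we may assume that $\omega_0=1$ and $0<\omega_j<1$ for $j\ge1$. Write $\lambda=\sum_{j=0}^dq_j(\lambda)\omega_j$ with rational coefficients.

*Step 1: an abstract flow.* Let $\widehat\Gamma$ be the compact group of homomorphisms $\Gamma\to\mathbb T$, and let $K$ be the subgroup of those vanishing at all $\omega_j$. As the dual of a countable torsion group, $K$ is metrizable and profinite. It contains the elements $\kappa_j=q_j\bmod1$, and it is trivial if $d=n-1$.

For $1\le j\le d$ we use Denjoy's construction. Insert into $[0,1]$ an open gap of length $2^{-|i|}$ at the fractional part of $i\omega_j$, for every integer $i\ne0$. This gives a Cantor set $C_j\subset\mathbb R$ and a nondecreasing $1$-Lipschitz map $\vartheta_j:C_j\to[0,1]$ which closes the gaps. Let $\epsilon_j$ equal $0$ to the left of the gap at $1-\omega_j$ and $1$ to its right. Rotation by $\omega_j$ lifts to a homeomorphism $D_j$ of $C_j$, increasing on each of these two pieces, with
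$$
\vartheta_j(D_jx)=\vartheta_j(x)+\omega_j-\epsilon_j(x).
$$

On the totally disconnected compact space $X=C_1\times\dots\times C_d\times K$, define
$$
S(x,k)=\Big(D_1x_1,\dots,D_dx_d,\ k+\kappa_0+\sum_{j=1}^d\epsilon_j(x_j)\kappa_j\Big).
$$
Let $Y=[0,1]\times X/\{(1,z)\sim(0,Sz)\}$ carry the suspension flow. For $\lambda\in\Gamma$ the formula
$$
\chi_\lambda(t,x,k)=\lambda t+\sum_{j=1}^dq_j(\lambda)\vartheta_j(x_j)+k(\lambda)
$$
respects the identification and defines a clock of frequency $\lambda$. Together these clocks give an equivariant map from $Y$ to the minimal translation flow on $\widehat\Gamma$.

A point with $0<t<1$ and $\vartheta_j(x_j)\notin\mathbb Z+\mathbb Z\omega_j$ for all $j$ is alone in its fiber. Indeed, $\chi_1$ determines $t$, then $\chi_{\omega_j}$ determines $x_j$, and the remaining clocks determine $k$. Such points are dense in $Y$. Every nonempty closed invariant set maps onto $\widehat\Gamma$ and so contains all of them. Thus the flow on $Y$ is minimal.

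No clock has a frequency $\lambda'\notin\Gamma$. Indeed, Kronecker's theorem gives times $t_i$ such that $\lambda t_i\to0$ in $\mathbb T$ for all $\lambda\in\Gamma$, while $\lambda't_i\not\to0$. The time-$t_i$ images of a point that is alone in its fiber converge to that point. This rules out a continuous clock of frequency $\lambda'$.

It remains to embed $Y$ in $\mathbb R^n$ so that all the $\chi_\lambda$ are Lipschitz.

*Step 2: embedding the section.* Choose decreasing open subgroups $K_l\subset K$, $l\ge1$, with trivial intersection and indices $\nu_l$. Choose $\delta_l>0$ so that
$$
\sum_{i>l}\nu_i\delta_i<\delta_l,\qquad 2^l\nu_l^2\delta_l\to0. \tag{6.2}
$$
For any numberings $a_l:K\to\{1,\dots,\nu_l\}$ of the cosets of the groups $K_l$, the sum $\sum_l\delta_la_l$ is continuous and injective. Fix one such sum $\iota$, and embed $X$ in $\mathbb R^{n-1}$ by
$$
e(x,k)=(x_1,\dots,x_d,0,\dots,0,\iota(k))\quad(d<n-1),\qquad e(x,0)=x\quad(d=n-1).
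$$
For $z=(x,k)$ and $z'=(x',k')$ put $\Delta(z,z')=\max_j\|\vartheta_j(x_j)-\vartheta_j(x_j')\|$, with $\Delta=0$ if $d=0$.

Call a $\Delta$-preserving homeomorphism $R$ of $X$ *realizable* if there are injective maps $e_t:X\to\mathbb R^{n-1}$, $0\le t\le1$, such that $e_t(z)$ and $\partial_te_t(z)$ are jointly continuous and
$$
e_0=e,\qquad e_1=e\circ R,\qquad \Delta(z,z')\le C|e_t(z)-e_t(z')|. \tag{6.3}
$$
By reparametrizing time, we always make the velocity vanish at both ends of each deformation. Compositions of realizable maps are then realizable. We show that $S$ is realizable by treating its two kinds of factors.

*Step 3: the map $x_j\mapsto D_jx_j$.* Since $n-1\ge2$, there is a coordinate axis other than the $j$-th. Translate the piece $\{\epsilon_j=1\}$ along it by more than the diameter of $e(X)$. Next interpolate linearly from $x_j$ to $D_jx_j$ on both pieces. Finally translate the first piece back.

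On each piece both $x_j$ and $D_jx_j$ are increasing, and their increments dominate those of $\vartheta_j$. So injectivity and the inequality in (6.3) hold within each piece. The two pieces remain disjoint, and by compactness they stay a positive distance apart. This proves (6.3).

*Step 4: the maps $k\mapsto k+\kappa_0$ and $k\mapsto k+\epsilon_j(x_j)\kappa_j$.* We may assume $d<n-1$, since otherwise $K$ is trivial. Each of these maps has the form $k\mapsto k+1_A(x)\kappa$. Here $x$ is one coordinate of $e$ other than the last, and $A$ is a relatively open and closed subset of its compact, totally disconnected range. For $\kappa_0$ we use the first coordinate and its whole range.

Call $x$ horizontal and the last coordinate vertical. We change only these two coordinates, and only for $x\in A$. It suffices to keep distinct pairs $(x,k)$, $(x',k')$ distinct and at distance at least $|x-x'|/5$.

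The map $\iota(\cdot+\kappa)$ is the sum associated with the numberings $a_l(\cdot+\kappa)$. Change the numberings one level at a time, using at most $\nu_l$ transpositions at level $l$. One transposition replaces an injective sum $\iota'$ by another one, $\iota''$. The difference $\iota''-\iota'$ is bounded by $\nu_l\delta_l$, and it is constant on each of the two transposed cosets and on the rest of $K$. Label these three sets by $c(k)\in\{0,1,2\}$.

Choose $\eta\in(0,\delta_l]$ smaller than the distance between the images of differently labelled sets, under both $\iota'$ and $\iota''$. Cover $A$ by finitely many disjoint intervals $[b,b+\ell]$, $0<\ell\le\eta$, which miss the rest of the range of $x$. On such an interval put
$$
h(x,k)=\tfrac15x+\tfrac45\big(b+\tfrac12c(k)\ell\big).
$$
Perform the three linear moves
$$
(x,\iota'(k))\to(h,\iota'(k))\to(h,\iota''(k))\to(x,\iota''(k)).
$$
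At each time the horizontal position is $(1-\tau)x+\tau\xi$. Here $\tau\in[0,4/5]$ is common to all points, and $\xi$ lies in the interval containing $x$. For $x\notin A$ we take $\xi=x$. There are three cases.

* The points lie over the same interval and have different labels. Their vertical distance exceeds $\ell$ in the first and third moves. Their horizontal distance is at least $2\ell/5-\ell/5=\ell/5$ in the second.
* The first case does not apply and $x<x'$. Then $\xi\le\xi'$, so the horizontal distance is at least $(x'-x)/5$.
* The first case does not apply and $x=x'$. Then the vertical difference is constant and nonzero.

Carry out level $l$ during the time interval $[1-2^{1-l},1-2^{-l}]$. It consists of at most $3\nu_l$ moves, each of size at most $\nu_l\delta_l$. The speeds are $O(2^l\nu_l^2\delta_l)$ and tend to zero by (6.2). So the deformation extends to $t=1$ with a continuous derivative, and it ends at $(x,\iota(k+1_A(x)\kappa))$. Thus $S$ is realizable.

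*Step 5: closing up.* Let $e_t$ realize $S$. For large $R_0$ put
$$
\Psi(t,y)=\big((R_0+y_1)\cos2\pi t,\ (R_0+y_1)\sin2\pi t,\ y_2,\dots,y_{n-1}\big).
$$
The map $(t,z)\mapsto\Psi(t,e_t(z))$ is a homeomorphism of $Y$ onto a compact set $H\subset\mathbb R^n$. Its $t$-derivative defines a continuous field $V$ on $H$. Along any solution of $v'=V(v)$ in $H$, the coordinate $t$ increases at unit speed. Since $X$ is totally disconnected, the solution is a flow line of $Y$. So $(H,V)$ is a minimal system.

The clock $\chi_1=t$ is Lipschitz. By (6.3), each $\chi_{\omega_j}$ is Lipschitz on the slices $t=\text{const}$, with a uniform constant. Any point $x\in H$ can be moved along the flow into the slice of another point $x'$ in time $O(|x-x'|)$. Hence $\chi_{\omega_j}$ is Lipschitz on $H$.

For general $\lambda\in\Gamma$, some multiple $m\chi_\lambda$, $m\ge1$, is an integer combination of these clocks. By uniform continuity, sufficiently close points satisfy
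$$\|\chi_\lambda(x)-\chi_\lambda(x')\|=m^{-1}\|m\chi_\lambda(x)-m\chi_\lambda(x')\|.$$
So $\chi_\lambda$ is Lipschitz, and $\Lambda(H,V)=\Gamma$. ∎

## 7. Examples

**Example 1 (both behaviours occur for a cyclic group).** Identify $\mathbb R^2$ with $\mathbb C$. For $\beta>0$ let
$$
f_\beta(x,u)=|u-ix|+\beta|u-ix|^2+\beta(|x|^2-1)^2 .
$$
As in Lemma 5.1, $f_\beta\in\mathfrak A$ has Property B, $\mu(f_\beta)=0$, and $H(f_\beta)$ is the unit circle. With $v=e^{it}y$ and $s=\big||y|^2-1\big|$,
$$
I^{f_\beta}=\int(1+2\beta s)|y'|\,dt+\beta\int(|y'|-s)^2dt. \tag{7.1}
$$
Let $d_\beta(T)$ be the distance from $1$ to $e^{-iT}$ in the metric $(1+2\beta s)|dy|$. Traverse a nearly shortest path at speed $s+\eta$, with $\eta$ small, and then rest. Together with (7.1), this shows that $U^{f_\beta}(T,1,1)-d_\beta(T)\to0$. Since $d_\beta$ vanishes exactly on $2\pi\mathbb Z$, Lemma 4.2 gives $\Gamma(f_\beta)=(2\pi)^{-1}\mathbb Z$.

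Let $\beta=1/10$, and let $T\to\infty$ through odd multiples of $\pi$. The diameter gives $d_\beta(T)\le34/15<3\pi/4$. So, for large $T$, every optimal loop at $1$ enters the disc $|x|<3/4$.

Moreover, the last integral in (7.1) tends to zero along these loops. They are uniformly bounded, so $\delta=\big||y|-1\big|$ satisfies $|\delta'|\le C\delta+\big||y'|-s\big|$. By Gronwall's inequality, $\delta\to0$ uniformly on $[0,L]\cup[T-L,T]$ for each fixed $L$. Thus every optimal loop makes its excursion far from both ends, and the turnpike property fails.

Now let $\beta\ge3$. We have $|y|(1+2\beta s)\ge1$ for $|y|\ge1/2$. A path from the unit circle to $|y|=1/2$ and back has length at least $7/2>\pi$. Hence $d_\beta(T)=d(T,2\pi\mathbb Z)$.

For a minimizer $v$ of $f_4$, choose $a_j\to-\infty$ and $b_j\to\infty$ with $v(a_j),v(b_j)\to1$. Since $d_3=d_4$, Lemma 4.1 gives
$$
\int_{a_j}^{b_j}(|y'|^2+s^2)\,dt=I^{f_4}(a_j,b_j,v)-I^{f_3}(a_j,b_j,v)\le o(1).
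$$
So $v$ is a motion, and $f_4$ has the turnpike property by Lemma 2.5(ii).

**Example 2 (persistent failure).** Let $\beta=1/10$ and $g=f_\beta+h\in\mathfrak A$, where $h(x,u)$ has supremum norm and Lipschitz constant at most $\eta$. We claim that, for small $\eta$, no such $g$ has the turnpike property.

Put $k(x)=h(x,ix)$, and let $\bar k(r)$ be its mean over $|x|=r$. The function $\int_0^t[k(e^{i\tau}y)-\bar k(|y|)]\,d\tau$ is $2\pi$-periodic in $t$. It is therefore $O(\eta)$ and $O(\eta)$-Lipschitz in $y$. Also $|h(v,v')-k(v)|\le\eta|y'|$. With $Q(r)=\beta(r^2-1)^2+\bar k(r)$ we obtain, uniformly in $T$,
$$
I^g(0,T,v)=\int_0^T\big(|y'|+\beta|y'|^2+Q(|y|)\big)dt+O(\eta)\Big(1+\int_0^T|y'|\,dt\Big).
$$
Let $r_0$ minimize $Q$. Then $r_0\to1$ as $\eta\to0$. For small $\eta$ we have $\mu(g)=Q(r_0)$, and $r_0e^{it}$ is good.

Suppose that $g$ has the turnpike property, and let $T$ be a large odd multiple of $\pi$. By Lemmas 2.5 and 4.4, optimal loops at $r_0$ stay in $|x|\ge3/4$. Their excess is thus at least $3\pi/4-O(\eta)$. On the other hand, fix a path $y_0$ from $1$ to $-1$ whose cost (7.1) is less than $2.3$. Following $r_0y_0$ and then resting gives excess at most $2.3+o(1)$ as $\eta\to0$. Since $2.3<3\pi/4$, this is a contradiction.

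**Example 3 (Hölder clocks do not suffice).** We use a time change of the kind introduced by Kolmogorov [10]. Choose $\omega=(1,\omega_1)$, with $\omega_1$ irrational, admitting nonzero vectors $k_j\in\mathbb Z^2$ such that $|k_{j+1}|\ge2|k_j|$ and $|k_j\cdot\omega|\le e^{-|k_j|}$. On $\mathbb T^2$ put
$$
w(z)=\varepsilon\sum_j|k_j|^{-1}\cos(2\pi k_j\cdot z).
$$
This function is Hölder continuous with every exponent less than $1$. It is not in $W^{1,2}$, so it is not Lipschitz. Its derivative $\partial_\omega w$ is real analytic, and $|\partial_\omega w|<1$ for small $\varepsilon>0$.

The homeomorphism $z\mapsto z+w(z)\omega$ conjugates the analytic flow $z'=\omega/(1+\partial_\omega w)$ to the linear flow $z'=\omega$. Up to constants, the clocks of the former are therefore
$$k\cdot z+(k\cdot\omega)w(z),\qquad k\in\mathbb Z^2.$$
For $k\neq0$ they are Hölder with every exponent less than $1$, but not Lipschitz.

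Realize both flows on a torus of revolution in $\mathbb R^3$. By Theorem 1.2, every integrand in $\mathfrak A$ with Property B whose motions form the first flow has the turnpike property. For the second flow, which is topologically conjugate to the first, this is false.

## References

1. E. Akin and J. Wiseman, *Varieties of mixing*, Trans. Amer. Math. Soc. 372 (2019); arXiv:1710.04980.
2. G. Barles, H. Ishii and H. Mitake, *A new PDE approach to the large time asymptotics of solutions of Hamilton–Jacobi equations*, Bull. Math. Sci. 3 (2013), 363–388.
3. G. Barles and P. E. Souganidis, *On the large time behavior of solutions of Hamilton–Jacobi equations*, SIAM J. Math. Anal. 31 (2000), 925–939.
4. C. M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal. 13 (1973), 97–106.
5. A. Davini and A. Siconolfi, *A generalized dynamical approach to the large time behavior of solutions of Hamilton–Jacobi equations*, SIAM J. Math. Anal. 38 (2006), 478–502.
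6. S. Eilenberg, *Transformations continues en circonférence et la topologie du plan*, Fund. Math. 26 (1936), 61–112.
7. A. Fathi, *Sur la convergence du semi-groupe de Lax–Oleinik*, C. R. Acad. Sci. Paris Sér. I Math. 327 (1998), 267–270.
8. A. Fathi and P. Pageault, *Aubry–Mather theory for homeomorphisms*, Ergodic Theory Dynam. Systems 35 (2015), 1187–1207.
9. M. Fréchet, *Les fonctions asymptotiquement presque-périodiques continues*, C. R. Acad. Sci. Paris 213 (1941), 520–522.
10. A. N. Kolmogorov, *On dynamical systems with an integral invariant on the torus*, Dokl. Akad. Nauk SSSR 93 (1953), 763–766.
11. A. J. Zaslavski, *Dynamic properties of optimal solutions of variational problems*, Nonlinear Anal. 27 (1996), 895–932.
12. A. J. Zaslavski, *Turnpike property for extremals of variational problems with vector-valued functions*, Trans. Amer. Math. Soc. 351 (1999), 211–231.
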